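# When Is PL as Good as Strong Convexity? Optimal Objective & Duality Gap Complexity for PL-Strongly-Concave Min-Max Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies smooth min-max problems that are strongly concave in $y$ and satisfy the Polyak-Łojasiewicz (PL) condition in $x$ for every $y$. Earlier work uses this $x$-side condition to control the duality gap. We ask whether it can also make optimization faster. For condition numbers $\kappa_x$ and $\kappa_y$, we prove that the deterministic first-order complexity of both the objective gap and the duality gap is, up to logarithmic factors,
$$\min\{\kappa_x\sqrt{\kappa_y},\ \kappa_x^2+\sqrt{\kappa_x\kappa_y}\}.$$
There are three regimes: (i) for $\kappa_y\le\kappa_x^2$ the primal proximal point method is optimal; (ii) for $\kappa_x^2\le\kappa_y\le\kappa_x^3$ the complexity stays at $\kappa_x^2$; (iii) for $\kappa_y\ge\kappa_x^3$ the problem is as easy as a strongly-convex strongly-concave one, although PL minimization alone cannot be accelerated. The upper bound comes from a new stage-wise dual method. The lower bound comes from a zero-chain that satisfies the PL inequality at every dual point.

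## 1 Introduction

Distributionally robust optimization and deep AUC maximization lead to problems of the form
$$\min_{x\in\mathbb R^d}\max_{y\in\mathcal Y}f(x,y),\tag{1}$$
where $\mathcal Y$ is closed and convex, and $f$ is $\ell$-smooth, non-convex in $x$ and $\mu_y$-strongly concave in $y$. Guo et al. (2023) distinguish two conditions under which (1) can be solved globally. The **primal PL condition** is imposed on $P(x)=\max_yf(x,y)$. The stronger **$x$-side PL condition** is imposed on every $f(\cdot,y)$, with a constant $\mu_x$. In their analysis the first condition drives the convergence, and the second converts the result into a duality gap bound. They also show that their stochastic rate matches the strongly convex one when $f$ is almost convex in $x$.

This raises a question. *Without almost convexity, does the $x$-side condition allow faster methods, and when is it as good as strong convexity?* We answer it for exact gradients.

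Write $\kappa_x=\ell/\mu_x$ and $\kappa_y=\ell/\mu_y$. Strong convexity gives complexity $\widetilde\Theta(\sqrt{\kappa_x\kappa_y})$. Under the $x$-side condition, the best earlier bounds that we know are $\widetilde O(\kappa_x\sqrt{\kappa_y})$, which needs only the primal condition for the objective gap, and $\Omega(\kappa_x+\sqrt{\kappa_x\kappa_y})$. Neither is tight in general. Our contributions are as follows.

- **Algorithm.** We give a dual stage-wise method with complexity $\widetilde O(\kappa_x^2+\sqrt{\kappa_x\kappa_y})$. It improves the earlier bound whenever $\kappa_y\gg\kappa_x^2$, by a factor of up to $\sqrt{\kappa_x}$. It allows general coupling and non-unique minimizers.
- **Analysis.** The key inequality bounds the dual function along a segment from below by a *convex* subproblem posed at the far end of the segment.
- **Lower bounds.** Every deterministic method needs $\widetilde\Omega(\kappa_x\min\{\kappa_x,\sqrt{\kappa_y}\})$ gradients. Together with the convex lower bound, this settles the complexity in all regimes.

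**Table 1.** Gradient complexities, without logarithmic factors. The entry marked * follows from known methods and is recalled in Appendix A.4.

| Result | Condition in $x$ | Condition in $y$ | Complexity |
|---|---|---|---|
| AGDA (Yang et al., 2020a) | $x$-side PL | PL | $\kappa_x\kappa_y^2$ |
| Catalyst GDA (Chen et al., 2022) | $x$-side PL | PL | $\kappa_x\kappa_y$ |
| Primal proximal point* | $x$-side PL | strongly concave | $\kappa_x\sqrt{\kappa_y}$ |
| Kovalev and Gasnikov (2022) | strongly convex | strongly concave | $\sqrt{\kappa_x\kappa_y}$ |
| **Theorem 3** | $x$-side PL | strongly concave | $\kappa_x^2+\sqrt{\kappa_x\kappa_y}$ |
| **Theorem 5** (lower bound) | $x$-side PL | strongly concave | $\min\{\kappa_x\sqrt{\kappa_y},\kappa_x^2+\sqrt{\kappa_x\kappa_y}\}$ |

## 2 Related Work

### 2.1 Accelerated Min-Max Optimization

For strongly-convex strongly-concave problems, the lower bound $\Omega(\sqrt{\kappa_x\kappa_y})$ is due to Ibrahim et al. (2020) and Zhang et al. (2022). Lin et al. (2020b) attained it up to logarithms, and Kovalev and Gasnikov (2022) removed the extra logarithms. Thekumparampil et al. (2019) and Yang et al. (2020b) accelerate the dual problem under strong convexity in $x$. These are the methods closest to ours. Our two dual sequences follow the classical accelerated scheme of Auslender and Teboulle (2006).

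For stationary points of non-convex strongly-concave problems, the optimal dependence on $\kappa_y$ is $\sqrt{\kappa_y}$ (Lin et al., 2020b; Li et al., 2021; Zhang et al., 2021). Zhang et al. (2026) and Zhou (2026) study its stochastic counterpart. Those lower bounds do not impose a PL condition in $x$.

### 2.2 PL Games

Nouiehed et al. (2019) assume a PL condition in $y$, and Pan and Li (2026) prove a tight lower bound for stationarity in that setting. Yang et al. (2020a) and Chen et al. (2022) obtain linear convergence under PL conditions in both variables. The class studied here is the $x$-side-PL-strongly-concave class of Guo et al. (2023). For minimization alone, Yue et al. (2023) show that the linear dependence of gradient descent on the PL condition number cannot be improved. Hermant (2026) obtains acceleration under an additional condition on the direction of the gradient. We need no such condition.

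## 3 Preliminaries

Norms are Euclidean. Let $D(y)=\inf_xf(x,y)$ and $\hat x(y)=\arg\min_xf(x,y)$. The objective gap is $P(x)-P_*$, where $P_*=\min P$. The duality gap is $\mathrm{Gap}(x,y)=P(x)-D(y)$, and it dominates the objective gap. An oracle call returns $f$ and $\nabla f$ at one point.

**Assumption 1.** *On $\mathbb R^d\times\mathbb R^{d'}$, $\nabla f$ is $\ell$-Lipschitz and $f(x,\cdot)$ is $\mu_y$-strongly concave.*

**Assumption 2.** *For some $0<\mu_x\le\ell$, all $x$ and all $y\in\mathcal Y$, we have $\|\nabla_xf(x,y)\|^2\ge2\mu_x(f(x,y)-D(y))$.*

**Remark.** The function $D$ is $\mu_y$-strongly concave. Let $y_*$ be its maximizer and $D_*=D(y_*)$. The function $P$ is $2\ell\kappa_y$-smooth (Lin et al., 2020a). The PL condition implies that $\hat x(y)$ is non-empty and that quadratic growth holds (Karimi et al., 2016):
$$\tfrac{\mu_x}2\operatorname{dist}^2(x,\hat x(y))\le f(x,y)-D(y).\tag{2}$$

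**Lemma 1.** *Suppose Assumptions 1 and 2 hold. (i) If $y,y'\in\mathcal Y$ and $x\in\hat x(y)$, then $\operatorname{dist}(x,\hat x(y'))\le\kappa_x\|y-y'\|$. (ii) Every $x\in\hat x(y_*)$ satisfies $P(x)=P_*=D_*$.*

We use one published solver. For an $L$-smooth, $\mu_1$-strongly convex and $\mu_2$-strongly concave function on $\mathbb R^d\times\mathcal Y$, the method of Kovalev and Gasnikov (2022, Corollary 1) gets within distance $\xi$ of the saddle point with $O(L(\mu_1\mu_2)^{-1/2}\log(1/\xi))$ gradients and projections. The initial error and the condition numbers enter the logarithm polynomially.

## 4 Algorithm and Duality Gap Convergence

For a reference point $x$, define
$$\widehat D_x(z)=\min_u\{f(u,z)+\ell\|u-x\|^2\}.$$
This minimization is strongly convex, and $\widehat D_x\ge D$. The next lemma shows that $\widehat D_x$ also gives a *lower* bound on $D$, provided that we move only a small fraction of the way toward $z$. Set
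$$J=\max\{1,\lceil\log_4\kappa_y\rceil\},\qquad\theta=\frac1{8J\kappa_x},\qquad\gamma=\frac{\mu_y}{2\theta}.$$

**Lemma 2.** *Suppose Assumptions 1 and 2 hold. For all $x$ and all $y,z\in\mathcal Y$,*
$$D((1-\theta)y+\theta z)\ge(1-\theta)D(y)+\theta\Big[\widehat D_x(z)-3\ell\operatorname{dist}^2(x,\hat x(y))-\frac{\mu_y}{16}\|z-y\|^2\Big].$$

**Algorithm 1: Dual Stage-Wise Method.** Given $(\bar x,\bar y)$, $\delta$ and $K$, set $x_{-1}=\bar x$ and $y_0=z_0=\bar y$. For $k=0,1,\dots,K$:

1. Run gradient descent on $f(\cdot,y_k)$ from $x_{k-1}$ to get $x_k$ with $f(x_k,y_k)-D(y_k)\le\delta$. If $k=K$, return $(x_K,y_K)$.
2. Let $f_k(u,z)=f(u,z)+\ell\|u-x_k\|^2-\frac\gamma2\|z-z_k\|^2$. Starting from $(x_k,y_k)$, compute $z_{k+1}\in\mathcal Y$ that maximizes $m_k(z)=\min_uf_k(u,z)$ to accuracy $\delta$.
3. Set $y_{k+1}=(1-\theta)y_k+\theta z_{k+1}$.

In the stage-wise method of Guo et al. (2023), the next reference point is the primal solution of the subproblem. Here that solution is discarded. The next reference point is a best response to the averaged dual iterate, and the $x$-side condition makes it computable.

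### 4.1 Basic Results

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $\mathrm{Gap}(\bar x,\bar y)\le\epsilon_0$ and $0<\epsilon\le\epsilon_0$. Take $\delta=\theta\epsilon/(110\kappa_x^2\kappa_y^2)$ and $K=\lceil\frac2\theta\ln(20\kappa_x^2\kappa_y^2\epsilon_0/\epsilon)\rceil$. Then $\mathrm{Gap}(x_K,y_K)\le\epsilon$, and the total number of oracle calls and projections is*
$$O\Big(\big(J\kappa_x^2+\sqrt{J\kappa_x\kappa_y}\big)\log^2\frac{2\kappa_x\kappa_y\epsilon_0}\epsilon\Big).$$

**Remark.** There are $\widetilde O(\kappa_x)$ stages, as in the primal proximal point method. The gain is that each subproblem is about $\kappa_x$ times more concave. For $\kappa_y\ge\kappa_x$, Step 2 therefore costs $\widetilde O(\sqrt{\kappa_y/\kappa_x})$ instead of $\widetilde O(\sqrt{\kappa_y})$. Step 1 costs $\widetilde O(\kappa_x)$.

### 4.2 Rates without Strong Concavity

**Corollary 4.** *Suppose Assumptions 1 and 2 hold with $\mu_y=0$, and $\mathcal Y$ has diameter $R$. For $\epsilon\le\ell R^2$, an $\epsilon$-duality gap is reached with $\widetilde O(\kappa_x^2+\ell R/\sqrt{\mu_x\epsilon})$ oracle calls.*

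To see this, subtract $\frac\epsilon{2R^2}\|y-\bar y\|^2$ from $f$ and apply Theorem 3. The subtraction preserves Assumption 2 and changes the duality gap by at most $\epsilon/2$. The second term is the strongly-convex concave rate of Lin et al. (2020b). The corollary covers $\min_x\max_if_i(x)$ when every mixture of the $f_i$ is $\mu_x$-PL and the smoothness assumption holds.

## 5 Lower Bounds

Let $\mathcal T=\min\{\kappa_x\sqrt{\kappa_y},\ \kappa_x^2+\sqrt{\kappa_x\kappa_y}\}$.

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa_x,\kappa_y\ge300$, and consider any deterministic method that makes at most $c\mathcal T/\log^C\kappa_x$ oracle calls. There are dimensions $d,d'$ and a function satisfying Assumptions 1 and 2 with $\mathcal Y=\mathbb R^{d'}$ on which its output $x$ satisfies*
$$P(x)-P_*>\frac{\mathrm{Gap}(0,0)}{\kappa_x\kappa_y}.$$

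**Remark.** Combining Theorems 3 and 5 with Appendix A.4, the complexity of either gap is
$$\widetilde\Theta(\kappa_x\sqrt{\kappa_y})\ \text{ if }\kappa_y\le\kappa_x^2,\qquad\widetilde\Theta(\kappa_x^2)\ \text{ if }\kappa_x^2\le\kappa_y\le\kappa_x^3,\qquad\widetilde\Theta(\sqrt{\kappa_x\kappa_y})\ \text{ if }\kappa_y\ge\kappa_x^3.$$
In particular, the term $\kappa_x^2$ in Theorem 3 is necessary, and the exponent $3$ is sharp.

We sketch the proof here and give the details in Appendices B–D. We use the zero-chain and rotation method (Nemirovski and Yudin, 1983; Carmon et al., 2020), applied to a smoothed non-smooth function as in Guzmán and Nemirovski (2015). The new difficulty is that the PL inequality must hold at every $y$ and for arbitrarily small gaps.

In our instance the minimizing player gains by placing mass $q_i$ where $y_i$ lies below a decreasing level $\lambda_i$. Mass can reach index $i$ only if the tail $(x_j)_{j\ge i}$ is non-zero. A steep drop of $y$ creates a gradient in this tail through a nearest-neighbor term. A gradual drop creates one through "seed" terms, whose strength grows with the mass nearby. If little mass is nearby, moving mass there is expensive, so the gap is small. These estimates balance at every scale.

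## 6 Conclusion

We have determined, up to logarithmic factors, the deterministic complexity of the objective gap and the duality gap under the $x$-side PL condition and strong concavity. For large $\kappa_x$, the condition is as good as strong convexity precisely when $\kappa_y$ is at least of order $\kappa_x^3$, again up to logarithms. The exact logarithmic factors and the complexity of randomized methods are not settled here.

## Appendix A. Analysis of the Upper Bounds

### A.1 Proof of Lemma 1

By (2) and Assumption 2, $\mu_x\operatorname{dist}(x,\hat x(y'))\le\|\nabla_xf(x,y')\|\le\ell\|y-y'\|$. This is (i).

For (ii), fix $z\in\mathcal Y$ and let $y_t=(1-t)y_*+tz$. By (i) there are $u_t\in\hat x(y_t)$ with $u_t\to x$ as $t\downarrow0$. Concavity gives $D_*\ge f(u_t,y_t)\ge(1-t)D_*+tf(u_t,z)$. Hence $f(x,z)\le D_*$ for all $z$. Since $P\ge D_*$ everywhere, (ii) follows. ∎

### A.2 Proof of Lemma 2

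Let $y_t=(1-t)y+tz$ and $t_j=2^{j-J}\theta$ for $0\le j\le J$. Let $u_{-1}$ be a point of $\hat x(y)$ nearest to $x$, and let $u_j$ be a point of $\hat x(y_{t_j})$ nearest to $u_{j-1}$. Let $a_j$ be the tangent line at $t_j$ of the concave function $t\mapsto f(u_j,y_t)$. Then
$$a_j(t)\ge f(u_j,y_t)\ge D(y_t)\quad\text{on }[0,1],$$
with equality at $t_j$. In particular $b_j:=a_j(0)-D(y)\ge0$.

The affine function $e=a_j-a_{j+1}$ satisfies $e(t_j)\le0$. By (2),
$$\tfrac{\mu_x}2\|u_{j+1}-u_j\|^2\le e(2t_j)=2e(t_j)-e(0)\le b_{j+1}-b_j.$$
Summing and using Cauchy–Schwarz gives $\|u_J-u_0\|^2\le2Jb_J/\mu_x$. Lemma 1(i) gives $\|u_0-u_{-1}\|\le\kappa_x\theta2^{-J}\|z-y\|$. Since $4^J\ge\kappa_y$ and $\kappa_x\theta\le1/8$,
$$\ell\|u_J-x\|^2\le3\ell\operatorname{dist}^2(x,\hat x(y))+\tfrac{\mu_y}{16}\|z-y\|^2+6J\kappa_xb_J.$$
Finally,
$$D(y_\theta)=(1-\theta)(D(y)+b_J)+\theta a_J(1),\qquad a_J(1)\ge f(u_J,z)\ge\widehat D_x(z)-\ell\|u_J-x\|^2.$$
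The net coefficient of $b_J$ is $1-\theta-6J\kappa_x\theta>0$, so that term can be dropped. ∎

### A.3 Proof of Theorem 3

**Convergence.** Let $e_k=D_*-D(y_k)$ and $\rho_k=\frac{\mu_y}4\|z_k-y_*\|^2$. The function $m_k=\widehat D_{x_k}-\frac\gamma2\|\cdot-z_k\|^2$ is $(\gamma+\mu_y)$-strongly concave. Compare its value at $z_{k+1}$ with its value at $(1-s)z_{k+1}+sy_*$, where $s=\theta/4$. This gives
$$m_k(z_{k+1})\ge m_k(y_*)+\tfrac12(1-s)(\gamma+\mu_y)\|z_{k+1}-y_*\|^2-\delta/s.$$
We have $(1-s)(\gamma+\mu_y)\ge\gamma+\frac34\mu_y$ and $\widehat D_{x_k}(y_*)\ge D_*$. Therefore
$$\theta\widehat D_{x_k}(z_{k+1})\ge\theta D_*-\rho_k+(1+\tfrac32\theta)\rho_{k+1}-4\delta.$$
The two error terms in Lemma 2 satisfy
$$3\theta\ell\operatorname{dist}^2(x_k,\hat x(y_k))\le\delta,\qquad\tfrac{\mu_y}{16}\|z_{k+1}-y_k\|^2\le\tfrac12\rho_{k+1}+\tfrac14e_k.$$
Hence $e_{k+1}+(1+\theta)\rho_{k+1}\le(1-\frac34\theta)e_k+\rho_k+5\delta$. The Lyapunov function $\Delta_k=e_k+(1+\theta)\rho_k$ thus satisfies $\Delta_{k+1}\le(1-\theta/2)\Delta_k+5\delta$. Since $\Delta_0\le2\epsilon_0$,
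$$\Delta_k\le2\epsilon_0e^{-k\theta/2}+10\delta/\theta.$$
By Lemma 1 and the smoothness of $P$,
$$\mathrm{Gap}(x_k,y_k)\le\ell\kappa_y\Big(\sqrt{2\delta/\mu_x}+\kappa_x\sqrt{2e_k/\mu_y}\Big)^2+e_k\le5\kappa_x^2\kappa_y^2(\Delta_k+\delta).$$
For $k=K$ this is at most $\epsilon$.

**Cost.** The initial error in Step 1 is at most $P(x_{k-1})-D(y_k)$. The initial duality gap in Step 2 is at most $\mathrm{Gap}(x_k,y_k)+\frac\gamma2\|y_k-z_k\|^2$. By the last two displays, both are at most $\mathrm{poly}(\kappa_x,\kappa_y)\epsilon_0$. Put $\Xi=\log(2\kappa_x\kappa_y\epsilon_0/\epsilon)$. Step 1 costs $O(\kappa_x\Xi)$.

The function $f_k$ is $\ell$-strongly convex, $\gamma$-strongly concave and $L$-smooth, with $L=3\ell+\gamma$. Use the solver of Section 3 to find $(u,z)$ within distance $\xi$ of its saddle point $(\hat u,\hat z)$. Let $z_{k+1}$ be the projection of $z+\nabla_zf_k(u,z)/L$ onto $\mathcal Y$. Then $\|z_{k+1}-\hat z\|\le2\xi$, and the minimizer $u'$ of $f_k(\cdot,z_{k+1})$ satisfies $\|u'-\hat u\|\le2\xi$. Concavity and the projection inequality give
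$$m_k(\hat z)-m_k(z_{k+1})\le\langle\nabla_zf_k(u',z_{k+1}),\hat z-z_{k+1}\rangle=O(L\xi^2).$$
So $\xi^2=\Theta(\delta/L)$ suffices. Since $\gamma/\ell\le4\kappa_x$, Step 2 costs $O((\sqrt{\theta\kappa_y}+\kappa_x)\Xi)$. Multiplying by $K=O(\Xi/\theta)$ proves the theorem. ∎

### A.4 The Known Bound $\widetilde O(\kappa_x\sqrt{\kappa_y})$

We recall the standard argument. The function $P$ is $\ell$-weakly convex and $\mu_x$-PL (Yang et al., 2020a). Let $u$ minimize $P+\ell\|\cdot-x\|^2$, with minimum value $P_*+e$. The PL inequality gives $e\le3\kappa_x\ell\|u-x\|^2$. Strong convexity then gives
$$P(x)-P_*\ge e+\tfrac\ell2\|u-x\|^2\ge\big(1+\tfrac1{6\kappa_x}\big)e.$$
So $\widetilde O(\kappa_x)$ inexact proximal steps suffice for the objective gap. Each costs $\widetilde O(\sqrt{\kappa_y})$ with the solver of Section 3. One final accelerated maximization over $y$ controls the duality gap, because
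$$\mathrm{Gap}(x,y)\le P(x)-f(x,y)+\|\nabla_xf(x,y)\|^2/(2\mu_x).$$

## Appendix B. The Hard Instance

The notation of Appendices B–D is independent of Appendix A. Let $N$ be a power of two larger than an absolute constant, and let $\omega\in[1/N,1]$. Put
$$H=1+\log_2N,\quad\eta=\frac1{100H},\quad\varepsilon=N^{-4},\quad\beta=100,\quad\kappa=\sqrt{N/\omega}.$$
We write $b\lesssim b'$ if $b\le CH^Cb'$ for an absolute constant $C$. Both $b^+$ and $(b)_+$ denote $\max\{b,0\}$. The variables are vectors in $\mathbb R^N$:
$$x\in\mathcal X=[0,N]^N,\qquad y\in\mathcal Y_0=\{1\ge y_1\ge\dots\ge y_N=0\},\qquad q\in\mathcal Q=\Big\{q\ge0:\sum_iq_i\le1\Big\},$$
$$\lambda\in\Lambda=\{1/N\le\lambda_i-\lambda_{i+1}\le2/N\text{ for }i<N\},\qquad r\ge0.$$
Set $x_0=0$ and $y_0=1$. Sums run over indices in $\{1,\dots,N\}$. Define the tails $U_i=\sum_{j\ge i}x_j^2$ and $Z_i(q)=\sum_{j\ge i}q_j$. Call $(\lambda,r)$ *admissible* if $r_i\le\lambda_i^+$ for all $i$.

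### B.1 The Level Term

Let
$$A(\lambda)=\frac{\lambda_1-\lambda_1^2}2-\frac N2\sum_{i\ge2}\Big(\lambda_{i-1}-\lambda_i-\frac1N\Big)^2,\qquad E(q)=\frac12\Big[Z_1(q)^2+\frac1N\sum_{i\ge2}Z_i(q)^2+\frac{\|q\|^2}\omega\Big].$$
Maximizing separately over $\lambda_1$ and the increments of $\lambda$ gives, for $q\in\mathcal Q$,
$$\phi(q):=\max_{\lambda\in\Lambda}\{A(\lambda)-\langle q,\lambda\rangle\}+\frac{\|q\|^2}{2\omega}=\frac18-\frac{Z_1(q)}2+\frac1N\sum_{i\ge2}Z_i(q)+E(q).\tag{3}$$

### B.2 The Seed Terms

Let $a$ range over the $H$ scales $1/N,2/N,4/N,\dots,1$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(b)=1/(b+N^{-2})$. Then $0\le\psi'\le2H$ on $[0,2]$. Put
$$w_{ia}=a+\sum_{i-4aN\le j\le i}q_j,\qquad s_{ia}=\frac\eta{\sqrt N}\cdot\frac{y_iw_{ia}}{y_i+aw_{ia}},\qquad S=\sum_{i,a}(s_{ia}-x_i)_+^2,$$
$$B(y,q)=\langle q,y\rangle+\sum_{i,a}\frac{2\eta^2}{aN}\big[y_i\psi(w_{ia})-w_{ia}\psi(y_i)-2Hy_iw_{ia}\big].$$
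Note that $B$ is convex in $q$, that $B\le\langle q,y\rangle$, and that
$$\tfrac12\min\{y_i/a,w_{ia}\}\le\sqrt N s_{ia}/\eta\le\min\{y_i/a,w_{ia}\}.\tag{4}$$

**Lemma 6.** *The function $B+S$ is concave in $y$ and jointly convex in $(x,q)$. It is non-increasing in $y_i$ when $q_i=0$. Moreover, $y_j/2\le\partial_{q_j}B\le y_j$ and $0\le\partial_{q_j}S\le y_j$.*

**Proof.** Fix a pair $(i,a)$, drop the subscripts, and let $b=y/a$. The seed $s$ is concave in $y$, and $aw\ge N^{-2}$. Hence, almost everywhere,
$$\partial_y^2(s-x)_+^2\le2(\partial_ys)^2=\frac{2\eta^2}{Na^2}\frac{w^4}{(b+w)^4}\le\frac{2\eta^2}{aN}\frac w{y+aw}\le\frac{2\eta^2}{aN}w\psi''(y).$$
So the $(i,a)$ summand of $B+S$ is concave in $y$. Its derivative at $y=0$ is a positive multiple of $\psi(w)-2Hw\le0$, so it is non-increasing.

In $(x,w)$, the only negative part of the Hessian of $(s-x)_+^2$ is $2(s-x)_+\partial_w^2s$. Its size is at most
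$$\frac{4\eta^2}N\frac{b^3w}{(b+w)^4}\le\frac{\eta^2b}{Nw}\le\frac{2\eta^2}{aN}y\psi''(w).$$
This proves joint convexity.

For each $a$, the variable $q_j$ occurs in at most $5aN$ of the $w_{ia}$. All of these have $i\ge j$, and hence $y_i\le y_j$. The $w$-derivative of the bracket in $B$ lies in $[-4Hy_i,0]$, so $(1-40\eta^2H^2)y_j\le\partial_{q_j}B\le y_j$. Finally, $0\le\partial_ws\le\eta/\sqrt N$ and (4) give $0\le\partial_{q_j}S\le10\eta^2Hy_j$. ∎

### B.3 The Capacity Term

For $U\ge0$ let $t=t(U)=\sqrt{U/\omega+N^{-2}}$. Since $U_1\le N^3$,
$$\int_0^{U_1}t^{-2}\,dU\le\omega\ln(1+N^6)\le5H\omega.\tag{5}$$
Define
$$\xi_U(r_i,\lambda_i)=\max_{0\le c\le3/t}\Big\{cr_i-\tfrac14\big(c(t+\lambda_i)-1\big)_+^2\Big\},\qquad\chi(x,\lambda,r)=\eta\int_0^{U_1}\max_{i:\,U_i>U}\xi_U(r_i,\lambda_i)\,dU.$$
The function $\xi_U$ is non-decreasing and $3/t$-Lipschitz in $r_i$, and it vanishes at $r_i=0$. If $0<r_i\le t+\lambda_i$, it equals $\varrho+\varrho^2$ with $\varrho=r_i/(t+\lambda_i)$. For admissible $(\lambda,r)$ we therefore have
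$$\chi=\eta\int_0^{U_1}(M+M^2)\,dU,\qquad M(U)=\max_{i:\,U_i>U}\varrho_i(U),\qquad\varrho_i(U)=\frac{r_i}{t(U)+\lambda_i^+}\le1.\tag{6}$$
The formula for $\chi$ remains valid under a small shift of $\lambda$ or a small rescaling of $r$.

**Lemma 7.** *(i) $A-\chi$ is concave in $(\lambda,r)$.*

*(ii) For admissible $(\lambda,r)$, $\chi$ is a concave $C^1$ function of $(x_1^2,\dots,x_N^2)$ with partial derivatives in $[0,2\eta]$. The $l$-th derivative vanishes if $r_1=\dots=r_l=0$. In particular, $\chi-2\eta\|x\|^2$ is concave in $x$.*

*(iii) For admissible $(\lambda,r)$, $\int_0^{U_1}M^2\,dU\lesssim\|\nabla_x\chi\|^2$.*

**Proof.** (i) By Cauchy–Schwarz, $-A-\lambda_i^2/4$ is convex for each $i$. Also $\xi_U+9\lambda_i^2/(4t^2)$ is a maximum of convex functions. Thus $\xi_U(r_i,\lambda_i)-9A/t^2$ is convex. Take the maximum over $i$, integrate, and use (5) with $45\eta H<1$.

(ii) Let $M_j=\max_{i\le j}\varrho_i$, $M_0=0$, and $\delta_j=(M_j-M_{j-1})(1+M_j+M_{j-1})$. Then
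$$\chi=\eta\sum_j\int_0^{U_j}\delta_j(U)\,dU.$$
If $r_j=0$ then $\delta_j=0$. Otherwise $M_j-M_{j-1}=\varrho_j(1-M_{j-1}/\varrho_j)_+$. For $i<j$ the ratio $\varrho_i/\varrho_j$ is non-decreasing in $U$, because $\lambda_i^+\ge\lambda_j^+$. Hence each $\delta_j$ is non-increasing, and $\chi$ is concave in the squared variables. Its derivative in $x_l^2$ is
$$\eta\sum_{j\le l}\delta_j(U_j)\le\eta\sum_j\delta_j(0)\le2\eta.$$
The tangent inequality in the squared variables gives $\chi(x')\le\chi(x)+\langle\nabla_x\chi,x'-x\rangle+2\eta\|x'-x\|^2$, which is the last claim.

(iii) Let $g(U)=\sum_{j:\,U_j>U}\delta_j(U_j)$. With norms in $L^2(0,U_1)$, we have $\|\nabla_x\chi\|=2\eta\|g\|_2$. Each product $t(U)M_j(U)$ is non-decreasing in $U$, so
$$t(U_j)M_j(U_j)\le t(U_j)\delta_j(U_j)+t(U_{j-1})M_{j-1}(U_{j-1}),$$
where the last term is absent for $j=1$. Iterating this gives
$$t(U)M(U)\le\sum_{j:\,U_j>U}t(U_j)\delta_j(U_j)=t(U)g(U)+\int_U^{U_1}g\,t'.$$
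Since $t'=1/(2\omega t)$, Cauchy–Schwarz and (5) yield $\|M\|_2\le(1+\frac52H)\|g\|_2$. ∎

### B.4 Assembly and Smoothing

Let $d_i=\sqrt\omega(y_{i-1}-y_i)-\varepsilon$ and $e_i=(x_{i-1}/4-\varepsilon-x_i)_+$. Define
$$\Phi=A(\lambda)-\langle q,\lambda-r\rangle+\frac{\|q\|^2}{2\omega}-\chi+B+S-\frac{\|y\|^2}N,\qquad F_0(x,y)=\min_{q\in\mathcal Q}\ \sup_{\lambda\in\Lambda,\,r\ge0}\Phi,$$
$$T(x,y)=\sum_i\big[e_i^2+(d_i-x_i)_+^2-(d_i)_+^2\big],\qquad F=F_0+T.$$
The hard instance, defined for $(u,v)\in\mathbb R^N\times\mathbb R^N$, is
$$f(u,v)=\min_{x\in\mathcal X}\max_{y\in\mathcal Y_0}\Big\{F(x,y)+\frac\beta2\|x-u\|^2-\frac\beta2\|\sqrt\omega y-v\|^2\Big\}.\tag{7}$$

**Lemma 8.** *The function $f$ is $300$-smooth and $1/(N\omega)$-strongly concave in $v$. If $(x,y)$ is the saddle point of (7), then $\nabla f(u,v)=\beta(u-x,\ \sqrt\omega y-v)$.*

**Proof.** By Lemmas 6 and 7(i) and the minimax theorem, $F_0=\sup_{\lambda,r}\min_q\Phi$. If $r_i\ge\lambda_i^+$, then $\Phi$ is non-decreasing in $q_i$, so the minimum has $q_i=0$. Lowering $r_i$ to $\lambda_i^+$ then affects only $\chi$, and does not increase it. The supremum may thus be restricted to admissible pairs. By coercivity of $-A$ it may be restricted further to a fixed compact set, so $F_0$ is continuous.

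Lemmas 6 and 7(ii) now show that $F_0+\frac12\|x\|^2$ is convex in $x$. By Lemma 6 and the original definition, $F_0+\|y\|^2/N$ is concave in $y$. On $\mathcal X\times\mathcal Y_0$ the term $T$ is convex-concave, so both statements also hold for $F$.

By strong monotonicity, the map $(u,v)\mapsto(x,\sqrt\omega y)$ is $\beta/(\beta-1)$-Lipschitz. Danskin's theorem gives the gradient formula, and hence the smoothness. Maximizing over $y$ in (7) gives strong concavity with modulus $(N\omega/2+1/\beta)^{-1}\ge1/(N\omega)$. ∎

## Appendix C. Justification of the $x$-Side PL Condition

Define
$$D_0(y)=\min_{q\in\mathcal Q}\{\phi(q)+B(y,q)\}-\frac{\|y\|^2}N-\sum_i(d_i)_+^2.$$
Taking $r=0$ shows that $F(x,y)\ge D_0(y)$ for all $x\in\mathcal X$.

**Lemma 9.** *Let $(x,y)$ be the saddle point of (7), and let $\nu=\|\nabla_uf(u,v)\|=\beta\|x-u\|$. Then $\Gamma:=F(x,y)-D_0(y)\lesssim\kappa\nu^2$. Consequently, $f$ satisfies Assumption 2 with $1/\mu_x\lesssim\kappa$.*

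**Proof.** The second claim follows from the first, since $f(u,v)-\inf f(\cdot,v)\le\Gamma+\nu^2/(2\beta)$. We prove the first claim in six steps, with $y$ fixed.

**Step 1: a saddle point in the inner variables.** Let $\Psi=\Phi+T+\frac\beta2\|x-u\|^2$, viewed as a function of $(x,q;\lambda,r)$. As in Lemma 8, $\min_{x,q}\Psi$ has an admissible maximizer $(\lambda,r)$. For each $j$ with $\lambda_j>0$, replace $r_j$ by $\lambda_j\max_{i\le j}r_i/\lambda_i$. This leaves $M$ unchanged and does not decrease $\langle q,r\rangle$. We may therefore assume that
$$r_j/\lambda_j\text{ is non-decreasing on }\{j:\lambda_j>0\}.\tag{8}$$

For this pair, $\Psi$ is strongly convex in $(x,q)$, and its unique minimizer forms a saddle point with $(\lambda,r)$. To check this, move $(\lambda,r)$ a fraction $\tau$ toward any $(\lambda',r')$, and let $(x_\tau,q_\tau)$ be a minimizer there. Concavity and maximality give $\Psi(x_\tau,q_\tau;\lambda',r')\le\min_{x,q}\Psi(\cdot\,;\lambda,r)$. Now let $\tau\downarrow0$ and use uniqueness. The $x$-component of this saddle point is the $x$ of the lemma, and $F(x,y)=\Phi+T$ there.

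**Step 2: optimality conditions.** By (5) and (6), lowering all $\lambda_i$ at unit speed raises $\chi$ at a rate of at most $15\eta H\lambda_1^+\le\lambda_1^+/2$. Hence $\lambda_1+Z_1(q)\le(1+\lambda_1^+)/2$. If $\lambda_1<0$ then $q=0$. In all cases $\lambda_1\le1$ and $Z_1(q)\le1/2$. The constraint on the total mass is thus inactive, and Lemma 6 gives
$$\lambda_i-r_i\le q_i/\omega+2y_i.\tag{9}$$
Raising all $r_j$ with $j\ge i$, and rescaling $r$, give respectively
$$Z_i(q)\le\eta\int_0^{U_i}\frac3t\,dU\le\sqrt{\omega U_i},\qquad\langle q,r\rangle-\chi=\eta\int_0^{U_1}M^2\,dU.\tag{10}$$

Next, $x_l=N$ implies $r_1=\dots=r_l=0$. Otherwise replace every $r_i$ by $(r_i-\tau(t(N^2)+\lambda_i^+))_+$ for a small $\tau>0$. This lowers $M$ by at least $\tau$ on $[0,N^2)$, so $\chi$ falls by at least $\eta N^2\tau$. But $\langle q,r\rangle$ falls by at most $(N^{3/2}+2)\tau$, which contradicts maximality.

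Define
$$b_l=\partial_{x_l}\chi+2\sum_a(s_{la}-x_l)_++2(d_l-x_l)_++2e_l.$$
All its terms are non-negative, and they all vanish if $x_l=N$. If $x_l<N$, optimality gives $b_l\le\beta|x_l-u_l|+e_{l+1}/2$, where $e_{N+1}=0$. Thus $\|b\|\le\nu+\|b\|/4$. It follows that
$$\|\nabla_x\chi\|\le2\nu,\qquad S+\sum_i\big[(d_i-x_i)_+^2+e_i^2\big]\le\nu^2.\tag{11}$$
Put $W_i=\sqrt{U_i}+\nu$. By (11), for every $i$ and $a$,
$$W_i^2\ge\sum_{j\ge i}s_{ja}^2,\qquad W_i^2\ge\sum_{j\ge i}(d_j)_+^2,\qquad W_{i-1}\le5(W_i+\varepsilon)\ \ (i\ge2).\tag{12}$$
Since $U_i\varrho_i(U_i)^2\le\int M^2$ and $r_i\le\lambda_i^+$, Lemma 7(iii) gives
$$r_iW_i\lesssim\nu\big(W_i/\sqrt\omega+\lambda_i^++1/N\big).\tag{13}$$

**Step 3: reduction to an inner product.** Let $q^*$ attain the minimum in $D_0(y)$, and put $p=q^*-q$. Comparing with $r=0$, and using (3) and the convexity of $B$, gives $E(p)\le\Gamma$.

Replacing $q$ by $q^*$ changes $w_{ia}$ by $Z_{\max\{1,i-4aN\}}(p)-Z_{i+1}(p)$. The squared changes of all the seeds therefore sum to at most $8\eta^2HE(p)$. Since $q$ minimizes $\Phi$, (11) gives
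$$\Gamma\le\langle r,q^*\rangle-\chi+2\nu^2+16\eta^2H\,\Gamma.$$
By (10) and Lemma 7(iii),
$$\Gamma\lesssim\langle r,p\rangle^++\nu^2.\tag{14}$$

We also have $Z_j(p)^2\le2\|Z(p)\|\|p\|\le4\omega\kappa\Gamma$. By (8), $r_i-r_{i+1}\le r_i\min\{1,2/(N\lambda_i)\}$ whenever $\lambda_i>0$, and these minima sum to $O(H)$. So the total variation of $r_1,\dots,r_k$ is $O(H)\max_{i\le k}r_i$. Summation by parts yields
$$\max_{i\le k}r_i\lesssim\nu/\sqrt\omega\quad\Longrightarrow\quad\sum_{i\le k}r_ip_i\lesssim\nu\sqrt{\kappa\Gamma}.\tag{15}$$

**Step 4: indices before the frontier.** Let the frontier $i_0$ be the first index with $r_i+1/N\ge\lambda_i/2$. It exists because $\lambda_N\le1/N$. By (9), every $j<i_0$ satisfies
$$\lambda_j>2/N,\qquad\text{and}\qquad q_j\ge\omega\lambda_j/4\ \text{ or }\ y_j\ge\lambda_j/8.\tag{16}$$
Let $h=\max\{\lambda_{i_0},1/N\}\le1$, and let $i_1$ be the first index with $\lambda_i\le2h$. Then $0\le i_0-i_1\le2hN$.

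Fix $i<i_1$. At least $N\lambda_i/4$ indices $j\ge i$ have $\lambda_j\ge\lambda_i/2$, and all of them precede $i_0$. If one of them satisfies the first alternative in (16), then (10) gives $W_i\gtrsim\sqrt\omega\lambda_i$. Otherwise choose a scale $a\in[\sqrt{\lambda_i}/2,\sqrt{\lambda_i}]$. By (4), each of these indices has $s_{ja}\gtrsim\sqrt{\lambda_i/N}$, so (12) gives $W_i\gtrsim\lambda_i\ge\sqrt\omega\lambda_i$. In both cases (13) gives
$$r_i\lesssim\nu/\sqrt\omega\qquad(i<i_1).\tag{17}$$

**Step 5: the scale of the frontier.** Let $m(a)=a+\sum_{i_0-3aN\le j<i_0}q_j$. From now on, $a$ is the smallest scale with $a\ge h$ and $a\,m(a)\ge h$. It exists, and $a\le2\sqrt h$. We claim that
$$Z_{i_1}(q^*)\le2h/a+Z_{i_0}(q)+2\sqrt{\Gamma/a},\tag{18}$$
$$W_{i_0}^2\gtrsim h^2\min\{\omega,1/(a\kappa)\}.\tag{19}$$

Inequality (18) is trivial if $a<2h$. Otherwise minimality gives $m(a/2)<2h/a$. Every index $j$ with $i_1-aN/2<j\le i_1$ exceeds $i_0-3aN/2$, so
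$$Z_j(p)\ge\zeta:=Z_{i_1}(q^*)-2h/a-Z_{i_0}(q).$$
This range either contains the index $1$ or has $aN/2$ elements. If $\zeta>0$, then $\Gamma\ge E(p)\ge a\zeta^2/4$. This proves (18).

For (19), suppose first that $i_0>1$ and $q_{i_0-1}\ge\omega h/4$. Then (10) and (12) give $W_{i_0}\gtrsim\sqrt\omega h$. Here and below, $\varepsilon$ is negligible because $\sqrt\omega h\ge N^{-3/2}$. Otherwise $y_{i_0-1}\ge h/8$, by (16) or because $y_0=1$. Let $k=\lceil a\sqrt{N\omega}\rceil\le aN$. Since $y_N=0$, one of the following holds.

- *We have $y_j\ge h/16$ for all $i_0\le j<i_0+k$.* These indices have $w_{ja}\ge m(a)\ge h/a$. By (4) and (12), $W_{i_0}^2\gtrsim kh^2/(a^2N)\ge h^2/(a\kappa)$.
- *The sequence $y$ drops by at least $h/16$ within $k$ steps after $i_0-1$.* By (12) and Cauchy–Schwarz, $W_{i_0}^2\gtrsim\omega h^2/k$.

Each of them implies (19).

**Step 6: conclusion.** We show that
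$$\langle r,p\rangle\lesssim\nu\sqrt{\kappa\Gamma}+\kappa\nu^2.\tag{20}$$

Suppose that $\lambda_{i_0}\le4/N$. Then $a\le4/\sqrt N$, so $1/(a\kappa)\ge\omega/4$, and (19) gives $W_{i_0}\gtrsim\sqrt\omega/N$. At most four indices $i\ge i_0$ have $\lambda_i>0$, and by (12) each has $W_i\gtrsim\sqrt\omega/N$. By (13), the bound (17) extends to all $i$. Then (15) gives (20).

Suppose now that $\lambda_{i_0}>4/N$. Then $r_{i_0}\ge h/4$, and (13) gives $\nu\gtrsim\min\{\sqrt\omega h,W_{i_0}\}$.

- If $W_{i_0}\ge\sqrt\omega h$ or $\omega\le1/(a\kappa)$, then $\nu\gtrsim\sqrt\omega h$, using (19) in the second case. Since $r_i\le2h$ for $i\ge i_1$, the bound (17) again extends to all $i$, and (15) gives (20).
- Otherwise $\nu\gtrsim W_{i_0}\gtrsim h/\sqrt{a\kappa}$. By (10) and (18),
$$\sum_{i\ge i_1}r_ip_i\le2hZ_{i_1}(q^*)\lesssim\frac{h^2}a+hW_{i_0}+h\sqrt{\frac\Gamma a}\lesssim\kappa\nu^2+\nu\sqrt{\kappa\Gamma}.$$
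The indices $i<i_1$ are covered by (15) and (17).

This proves (20). Together with (14), it gives $\Gamma\lesssim\kappa\nu^2$. ∎

## Appendix D. Proof of Theorem 5

Let $V_j\subset\mathbb R^N\times\mathbb R^N$ be the set of pairs whose two components both vanish after coordinate $j$.

**Lemma 10.** *If $(u,v)\in V_j$, then $\nabla f(u,v)\in V_{j+7H}$.*

**Proof.** Work in the coordinates $\sigma=(x,\sqrt\omega y)$. Let $\mathcal R(u,v)$ be the saddle point of (7) with $F_0$ in place of $F$. We first show that $\mathcal R(V_j)\subset V_j$.

If $y$ vanishes after $j$, then $S$ does not depend on $x_{j+1},\dots,x_N$. By Lemma 7(ii), setting these coordinates to zero raises $F_0$ by at most $2\eta U_{j+1}$. It lowers the proximal term by $\beta U_{j+1}/2$.

If $x$ vanishes after $j$, then $r_{j+1},\dots,r_N$ do not enter $\chi$. The supremum defining $F_0$ is then finite only if $q$ vanishes after $j$. By Lemma 6, setting $y_{j+1},\dots,y_N$ to zero does not lower the objective. The saddle point of the problem restricted to $V_j$ is therefore a saddle point of the whole problem.

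The map $\mathcal R$ is $\beta/(\beta-1)$-Lipschitz. Let $G$ be the gradient of $T$ in the coordinates $\sigma$, with the sign of its second block reversed. It is $22$-Lipschitz. The saddle point $\sigma^*$ of (7) is thus the fixed point of the $\frac12$-contraction
$$\sigma\mapsto\mathcal R\big((u,v)-G(\sigma)/\beta\big).$$
If all coordinates of $\sigma$ after index $i$ lie in $[0,\varepsilon]$, then $G(\sigma)\in V_{i+1}$. Hence the $k$-th iterate started from $0$ lies in $V_{j+k}$. For $k=6H$ it is within $2N^{3/2}2^{-k}\le\varepsilon$ of $\sigma^*$. So the coordinates of $\sigma^*$ after $j+6H$ lie in $[0,\varepsilon]$, and the fixed point equation gives $\sigma^*\in V_{j+6H+1}$. Lemma 8 completes the proof. ∎

**Lemma 11.** *For the function (7), $\mathrm{Gap}(0,0)\le2$. If $u$ vanishes after coordinate $j=2^{-12}N$, then $P(u)-P_*\ge2^{-9}$.*

**Proof.** Taking $q=0$ and using Lemma 6 gives $P(0)\le\max_yF(0,y)\le1/8$. Also $\inf f(\cdot,0)\ge D_0(0)\ge-1$. This proves the first claim.

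By Lemma 1, $f$ has a saddle point. Its gradient vanishes there, so Lemmas 8 and 9 give $P_*\le\max D_0$. Spread mass $\tau=1/32$ evenly over the first $N/4$ indices of $q$. By (3), $\phi(q)\le\frac18-\frac\tau4+3\tau^2$. Moreover, $B(y,q)-\|y\|^2/N\le N\|q\|^2/4=\tau^2$. Hence $P_*\le\frac18-2^{-8}$.

For the lower bound on $P(u)$, let $y_i=1$ for $i\le j$, and let $y$ decrease linearly to $0$ at index $2j$. Take $\lambda_i=\frac12-\frac{i-1}N$. Take $r_i=0$ for $i\le j$ and $r_i=\lambda_i^+$ for $i>j$. By Lemma 6, $q=0$ minimizes $\Phi$. For every $x$,
$$A=\tfrac18,\qquad\chi\le2\eta U_{j+1}\le\tfrac\beta2\|x-u\|^2,\qquad B(y,0)-\frac{\|y\|^2}N\ge-\frac{4j}N,\qquad T\ge-\frac\omega j.$$
With $v=\sqrt\omega y$ this gives $P(u)\ge\frac18-\frac{4j}N-\frac\omega j\ge\frac18-2^{-9}$. ∎

**Proof of Theorem 5.** We use the standard resisting oracle. Suppose $\nabla f(V_j)\subset V_{j+b}$ for all $j$. For matrices $O_1,O_2$ with $N$ orthonormal columns in a sufficiently high dimension, consider
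$$f(O_1^\top x,O_2^\top y)-\frac{\mu_y}2\big(\|y\|^2-\|O_2^\top y\|^2\big).$$
This function has the same constants and the same initial gap as $f$. After each query, choose the next $b$ columns of each matrix orthogonal to all queries so far. Choose the remaining columns orthogonal to all queries and to the output. Every answer depends only on columns already chosen. After $k$ queries, $O_1^\top x$ vanishes after coordinate $kb$ at the output $x$.

*The term $\sqrt{\kappa_x\kappa_y}$.* This is the known convex bound, which we recall in our normalization. Let $n=\lfloor\sqrt{\kappa_x\kappa_y}/4\rfloor$, and on $\mathbb R^n\times\mathbb R^n$ take
$$f(x,y)=\frac{\mu_x}2\|x\|^2-x_1+\frac\ell4\sum_{i<n}y_i(x_i-x_{i+1})-\frac{\mu_y}2\|y\|^2.$$
Here $b=1$ and $\mathrm{Gap}(0,0)=1/(2\mu_x)$. Constant vectors show that $P_*\le-1/(2\mu_xn)$. If $x$ vanishes after coordinate $j\le n/2$, Cauchy–Schwarz gives $P(x)\ge-8j\mu_y/\ell^2\ge-1/(4\mu_xn)$. So after at most $n/2$ calls, the objective gap is at least $\mathrm{Gap}(0,0)/(2n)$. If $\kappa_x$ is below an absolute constant, then $\mathcal T=O(\sqrt{\kappa_x\kappa_y})$ and the proof is complete.

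*The term $\kappa_x\min\{\kappa_x,\sqrt{\kappa_y}\}$.* Let $C'$ be a large absolute constant. Let $k_1$ be the largest power of two not exceeding $\kappa_x/(C'\log^{C'}\kappa_x)$. Let $k_2$ be the largest power of two not exceeding $\min\{k_1,\sqrt{\kappa_y/300}\}$. Take $N=k_1k_2$ and $\omega=k_2/k_1$, so that $\kappa=k_1$ and $N\omega=k_2^2$.

By Lemmas 8 and 9, the function (7) satisfies Assumptions 1 and 2 with $\ell=300$ and the prescribed condition numbers. By Lemmas 10 and 11, any method that makes at most $2^{-12}N/(7H)$ calls has objective gap at least $2^{-10}\mathrm{Gap}(0,0)>\mathrm{Gap}(0,0)/(\kappa_x\kappa_y)$.

Since $\mathcal T\le\kappa_x\min\{\kappa_x,\sqrt{\kappa_y}\}+\sqrt{\kappa_x\kappa_y}$, one of the two instances proves the theorem. ∎
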